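# On Repeated Use of an Anticonditional in Dempster-Shafer Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anticonditional of a Dempster-Shafer belief function may have negative masses, which cancel when it is combined with its own marginal. This paper asks when one anticonditional can be used again and again without producing negative masses in the joint distribution. We take a proper belief function in two variables with equal marginals, and place its anticonditional on every arc of a rooted tree. For every infinite family of finite rooted trees we prove a dichotomy. If the number of children of a node is unbounded in the family, all the networks are proper exactly when a local form of the a priori conditionality of Cano et al. holds. This can be checked in polynomial time. If the number of children is bounded, as it is for chains, it is undecidable whether all the networks are proper. Undecidability holds even for positive normal valuations with rational masses, on a large fixed frame that depends only on the bound.

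## 1 Introduction

A conditional probability can be detached from the distribution in which it was found and used elsewhere. Copies of one conditional table, placed on the arcs of a rooted tree, always give a probability distribution. Markov chains and models of repeated observation both rest on this fact.

In Dempster-Shafer theory (DST) the situation is less comfortable. The a priori conditionals of Cano et al. [3] (see also [6]) are proper belief functions and can be reused freely, but often they do not exist. Shenoy's conditionals [15] and the more general anticonditionals of Kłopotek [9] always exist, but they may have negative masses. Kłopotek [9, Section 6] proposes to read an anticonditional as a relationship that different samples can share. He also remarks that inspecting a bounded number of variables at a time cannot show a network of anticonditionals to be proper.

The earlier work on this difficulty that we know of consists of examples and sufficient conditions. An example of Studený, reported in [2], shows that two consistent belief functions need not have a proper conditionally independent extension. The closest work is [10]. It gives one conditional whose chain is proper on three variables and improper on four, and another whose star is proper with three leaves and improper with four. It also gives a sampling scheme for a restricted class of conditionals.

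We ask which anticonditionals can be reused *without limit*, and whether they can be recognized. Let a proper belief function in two variables with equal marginals be given, together with an infinite family of finite rooted trees. The answer depends only on whether the branching in the family is bounded.

* With unbounded branching, the reusable anticonditionals have an exact description (Theorems 1 and 3). When the whole frame of the conditioning variable is focal, they are precisely the a priori conditionals of Cano et al. In that case we also obtain a sharp estimate for finitely many repetitions (Theorem 2).
* With bounded branching, no algorithm recognizes them, even among positive normal valuations on a suitable fixed frame (Theorem 4).

Section 2 recalls the notions of DST that we need. Section 3 treats a priori conditionals and introduces their local form. Section 4 defines the networks. Section 5 contains the main theorems, and Section 6 relates them to other work.

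## 2 Basic Definitions of DST

All variables have finite non-empty frames. A *mass function* is a real function $m$ on the non-empty subsets of a frame. Its *focal sets* are the sets of non-zero mass. Its *commonality function* is
$$Q(A)=\sum_{B\supseteq A}m(B)\qquad(A\neq\emptyset).$$
The functions $m$ and $Q$ determine each other, and we write $Bel$ for the object they describe. It is a *pseudo-belief function* if $Q\ge0$, and it is *proper* if $m\ge0$.

A proper belief function of total mass 1 is the law of a random non-empty set $R$, and then $Q(A)=\Pr[R\supseteq A]$. It is *positive normal* [15] if the whole frame is focal. It is *diverse* [9] if $Q$ is non-zero on all singletons. Positive normal belief functions are diverse.

We write $A^{\downarrow p}$ for the projection of a set $A$ onto the variables $p$, and $A^{\uparrow}$ for its vacuous extension to all variables under consideration. Projection and combination of mass functions are given by
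$$m^{\downarrow p}(B)=\sum_{A^{\downarrow p}=B}m(A),\qquad (m_1\oplus m_2)(A)=\sum_{B^\uparrow\cap C^\uparrow=A}m_1(B)\,m_2(C)\quad(A\ne\emptyset).$$
Combination multiplies commonality functions. We omit normalizing constants, since they are positive and do not affect signs.

Let $m_1$ and $m_2$ be defined on overlapping sets of variables $p$ and $q$. The identity $(B^\uparrow\cap C^\uparrow)^{\downarrow p}=B\cap(C^{\downarrow p\cap q})^\uparrow$ gives the Shenoy-Shafer rule [16], for masses of any sign:
$$(m_1\oplus m_2)^{\downarrow p}=m_1\oplus m_2^{\downarrow p\cap q}.\tag{1}$$

From now on $Bel$ is a proper belief function of total mass 1 in two variables $Z,X$. Its random set is $R$. Its projection onto $Z$ has mass function $m_Z$ and commonality function $Q_Z$.

**Definition 1** (see [9]). An *anticonditional* of $Bel$ is a pseudo-belief function $Bel^{|Z}$ with $Bel=Bel^{\downarrow Z}\oplus Bel^{|Z}$.

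We denote its commonality function by $\alpha$. Thus $\alpha(A)=Q(A)/Q_Z(A^{\downarrow Z})$ wherever the denominator is positive. Elsewhere $\alpha$ may take any non-negative value.

## 3 A Priori Conditionals of Cano et al.

An *a priori conditional* of $Bel$ [3] is a proper anticonditional whose projection onto $Z$ is vacuous. It is useful to restate this in terms of random sets.

For non-empty $C\subseteq\Xi_Z$, let $\mathcal S_C$ be the family of sets $E\subseteq\Xi_Z\times\Xi_X$ with $E^{\downarrow Z}=C$. If $E^{\downarrow Z}\supseteq C$, put $E|_C=E\cap(C\times\Xi_X)\in\mathcal S_C$. For a law $\nu$ on such sets, $\nu|_C$ denotes its image under this restriction. We use two families of laws:

* if $m_Z(D)>0$, then $\lambda_D$ is the law of $R$ given $R^{\downarrow Z}=D$;
* if $Q_Z(C)>0$, then $\mu_C$ is the law of $R|_C$ given $R^{\downarrow Z}\supseteq C$.

For $A\in\mathcal S_C$, we have $R\supseteq A$ iff $R^{\downarrow Z}\supseteq C$ and $R|_C\supseteq A$. Hence
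$$\alpha(A)=\mu_C\{E:E\supseteq A\}\qquad(A\in\mathcal S_C,\ Q_Z(C)>0).\tag{2}$$

An a priori conditional is the same thing as a law $\nu$ on $\mathcal S_{\Xi_Z}$ with $\nu|_D=\lambda_D$ for every focal set $D$ of $m_Z$. This suggests a weaker requirement.

**Definition 2.** $Bel$ is *locally a priori* if
$$\lambda_D|_{D\cap D'}=\lambda_{D'}|_{D\cap D'}$$
for all focal sets $D,D'$ of $m_Z$ that intersect.

Given the list of focal sets of $Bel$ with rational masses, this can be checked in polynomial time by computing both sides for each pair $D,D'$.

A belief function with an a priori conditional is locally a priori. The converse holds if $m_Z(\Xi_Z)>0$, since we may then take $\nu=\lambda_{\Xi_Z}$. In general it fails, as the classical triangle of pairwise consistent marginals shows (see [17, 1]).

**Example 1.** Let $\Xi_Z=\{1,2,3\}$ and $\Xi_X=\{0,1\}$. Give mass $1/6$ to each of the six sets $\{(i,0),(j,1)\}$ with $i\ne j$. This belief function is diverse. It is locally a priori, because $\lambda_{\{i,j\}}|_{\{i\}}$ is uniform on $\{(i,0)\}$ and $\{(i,1)\}$. A focal set of an a priori conditional would have to be the graph of an injective map from $\{1,2,3\}$ to $\{0,1\}$. So no such conditional exists.

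**Lemma 1.** *$Bel$ is locally a priori iff $\mu_{C'}|_C=\mu_C$ whenever $\emptyset\ne C\subseteq C'$ and $Q_Z(C')>0$.*

*Proof.* The law $\mu_C$ is a mixture of the laws $\lambda_D|_C$ over focal sets $D\supseteq C$. If $Bel$ is locally a priori, these laws coincide. Choosing a focal $D\supseteq C'$ then gives $\mu_{C'}|_C=\lambda_D|_C=\mu_C$.

Conversely, assume the stated equalities, and let $D$ be focal for $m_Z$. By inclusion-exclusion,
$$m_Z(D)\,\lambda_D=\sum_{C'\supseteq D,\ Q_Z(C')>0}(-1)^{|C'\setminus D|}\,Q_Z(C')\,\mu_{C'}|_D=m_Z(D)\,\mu_D.$$
So $\lambda_D=\mu_D$, and both sides in Definition 2 equal $\mu_{D\cap D'}$. ∎

## 4 Kłopotek's Anticonditionals in Trees

Trees are finite and rooted, with arcs directed away from the root. The *out-degree* of a node is the number of its children. A *subtree* is a non-empty connected set of nodes, rooted at its top node. Families of trees are taken up to isomorphism.

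Call $Bel$ *stationary* if $\Xi_Z=\Xi_X$ and its projections onto $Z$ and $X$ coincide.

**Definition 3.** Let $Bel$ be stationary, and let $T$ be a tree with root $r$ and one variable at each node. The *network* $Bel_T$ is the combination of $Bel^{\downarrow Z}$ at the root with a copy of $Bel^{|Z}$ on each arc:
$$Q_T(A)=Q_Z(A^{\downarrow r})\prod_{(u,v)}\alpha(A^{\downarrow uv}).\tag{3}$$
For the star with root $Z$ and leaves $X_1,\dots,X_n$, the formula makes sense without stationarity. We denote this network by $Bel_n$.

**Lemma 2.** *The network $Bel_T$ does not depend on the choice of anticonditional. Its projection onto a subtree $T'$ is $Bel_{T'}$, and in particular its total mass is 1. Without stationarity the same holds for stars and their subtrees containing the root.*

*Proof.* We first show that $Q_T(A)=0$ whenever $Q_Z(A^{\downarrow v})=0$ for some node $v$. Take such a node nearest to the root. If it is the root, the claim is clear. Otherwise its parent $u$ has $Q_Z(A^{\downarrow u})>0$. By stationarity $Q(A^{\downarrow uv})\le Q_Z(A^{\downarrow v})=0$, so $\alpha(A^{\downarrow uv})=0$. Hence the arbitrary values of $\alpha$ never affect (3).

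Let $\beta$ be the commonality function of $(Bel^{|Z})^{\downarrow Z}$. Applying (1) to Definition 1 gives $Q_Z=Q_Z\beta$. So $\beta=1$ wherever $Q_Z>0$.

By (1), projecting away a leaf $v$ with parent $u$ leaves the commonality function $Q_{T-v}(A)\,\beta(A^{\downarrow u})$. By the first paragraph this equals $Q_{T-v}(A)$.

If the root $r$ has a single child $v$, the two factors involving $r$ combine to $Bel$. By (1) and stationarity, projecting $r$ away leaves $Bel_{T-r}$.

Every subtree is reached by these two operations. For subtrees of a star containing the root, only leaves are removed and only the root is a parent, so stationarity is not used. ∎

Every network is a pseudo-belief function. The next example shows how its properness can depend on the tree.

**Example 2.** Let both frames be $\{0,1\}$, let $0<\varepsilon\le 1/2$, and take the following stationary belief function.

| Set | $m$ |
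|---|---|
| $\{(0,0)\}$ | $1-2\varepsilon$ |
| $\{(0,0),(1,0)\}$ | $\varepsilon$ |
| $\{(0,0),(0,1)\}$ | $\varepsilon$ |

Put $N=\{v:1\in A^{\downarrow v}\}$. Then $Q_T(A)=\varepsilon^{|N|}$ if $N$ is independent in $T$ (contains no two adjacent nodes), and $Q_T(A)=0$ otherwise. The masses are therefore carried by products having the factor $\{0,1\}$ on a set $W$ of nodes and the factor $\{0\}$ elsewhere. Such a product has mass
$$\sum_{N\supseteq W,\ N\text{ independent}}(-1)^{|N\setminus W|}\varepsilon^{|N|}.$$
This is Shearer's measure from the theory of the Lovász local lemma [14, 13].

For the star with $n$ leaves, only $W=\emptyset$ can give a negative mass. So $Bel_n$ is proper iff $(1-\varepsilon)^n\ge\varepsilon$, which fails for large $n$.

For chains, each non-zero mass is a power of $\varepsilon$ times a product of numbers $h_n$, where $h_{-1}=h_0=1$ and $h_n=h_{n-1}-\varepsilon h_{n-2}$. The case $W=\emptyset$ on $n$ nodes gives $h_n$ itself. If $\varepsilon\le1/4$, induction gives $h_n\ge h_{n-1}/2>0$. If $\varepsilon>1/4$, the characteristic roots are not real and $h_n$ changes sign. So all chains are proper iff $\varepsilon\le 1/4$.

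## 5 Main Result

### 5.1 Unbounded branching

Theorems 1 and 2 do not assume stationarity.

**Theorem 1.** *The following are equivalent.*

1. *$Bel_n$ is proper for every $n$.*
2. *$Bel$ is locally a priori.*
3. *$Bel'\oplus Bel^{|Z}$ is proper for every proper $Bel'$, on a set of variables containing $Z$ but not $X$, such that $Q'^{\downarrow Z}$ vanishes wherever $Q_Z$ does.*

*If $m_Z(\Xi_Z)>0$, these conditions hold iff $Bel$ has an a priori conditional.*

*Proof.* (1 ⇒ 2). Suppose that $Bel_n$ is proper for a given $n\ge1$. Let $R^*$ be its random set, with projections $D^*$ onto $Z$ and $R_i$ onto $Z,X_i$. Each focal set of $Bel_n$ is an intersection of vacuous extensions of focal sets of the factors. Therefore $R^*=\bigcap_iR_i^\uparrow$.

Fix $C$ with $Q_Z(C)>0$ and sets $A_1,\dots,A_n\in\mathcal S_C$. The set $A=\bigcap_iA_i^\uparrow$ has projection $A_i$ onto $Z,X_i$. Thus $R^*\supseteq A$ iff $R_i\supseteq A_i$ for all $i$. By (2) and (3),
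$$\Pr[D^*\supseteq C,\ R_i|_C\supseteq A_i\text{ for all }i]=Q_Z(C)\prod_i\mu_C\{E:E\supseteq A_i\}.$$
A measure on the finite ordered set $\mathcal S_C^{\,n}$ is determined by such upper sums. Hence, for all $E_1,\dots,E_n\in\mathcal S_C$,
$$\Pr[D^*\supseteq C,\ R_i|_C=E_i\text{ for all }i]=Q_Z(C)\prod_i\mu_C(E_i).\tag{4}$$

Now let $C\subseteq C'$ with $Q_Z(C')>0$, and let $E\in\mathcal S_C$. The event "$D^*\supseteq C'$ and $R_i|_C=E$ for all $i$" is contained in the event "$D^*\supseteq C$ and $R_i|_C=E$ for all $i$". Applying (4) to $C'$ and to $C$, we obtain
$$Q_Z(C')\,\big(\mu_{C'}|_C(E)\big)^n\le Q_Z(C)\,\mu_C(E)^n.\tag{5}$$
If this holds for every $n$, taking $n$-th roots and letting $n\to\infty$ gives $\mu_{C'}|_C(E)\le\mu_C(E)$. Both sides sum to 1 over $E$, so they are equal. Lemma 1 now applies.

(2 ⇒ 3). We may assume that $Bel'$ has total mass 1. Draw $R'$ from $Bel'$ and put $C'=R'^{\downarrow Z}$. By hypothesis $Q_Z(C')>0$, so we may then draw $E$ from $\mu_{C'}$. The random set $R'^\uparrow\cap E^\uparrow$ is non-empty.

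Let $A$ be a non-empty set, with projections $A'$ onto the variables of $Bel'$, $A''$ onto $Z,X$, and $C$ onto $Z$. Our random set contains $A$ iff $R'\supseteq A'$ and $E\supseteq A''$. Given any value of $R'$ containing $A'$, we have $C'\supseteq C$. By Lemma 1 the set $E|_C$ then has law $\mu_C$, so $E\supseteq A''$ with probability $\alpha(A'')$. Hence $Q'(A')\alpha(A'')$ is the commonality function of a random set, as required.

(3 ⇒ 1). Add the leaves one at a time. By Lemma 2 the projection onto $Z$ stays equal to $Bel^{\downarrow Z}$.

The last assertion was shown after Definition 2. ∎

Inequality (5) also says what finitely many repetitions force.

**Theorem 2.** *Suppose that $\theta=m_Z(\Xi_Z)>0$. Let $Bel^\circ$ be the combination of $Bel^{\downarrow Z}$ with the proper conditional $\lambda_{\Xi_Z}$. If $Bel_n$ is proper, where $n\ge1$, then*
$$|Q(A)-Q^\circ(A)|\le1-\theta^{1/n}\le\frac{\ln(1/\theta)}{n}\qquad\text{for all }A\ne\emptyset.$$
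*For every $n$ there is a belief function with $\theta<1$ for which the first bound is attained.*

*Proof.* Put $C=A^{\downarrow Z}$ and $\nu=\lambda_{\Xi_Z}|_C=\mu_{\Xi_Z}|_C$. By (5) with $C'=\Xi_Z$, we have $\mu_C\ge\theta^{1/n}\nu$. So $\mu_C$ and $\nu$ differ by at most $1-\theta^{1/n}$ on every event. The numbers $Q(A)$ and $Q^\circ(A)$ are $Q_Z(C)$ times the probabilities of $\{E:E\supseteq A\}$ under these two laws. This proves the first bound, and the second follows from $1-e^{-t}\le t$.

In Example 2 choose $\varepsilon$ with $(1-\varepsilon)^n=\varepsilon$. Then $Bel_n$ is proper and $\theta=\varepsilon$. For $A=\{(0,1)\}$ we get $Q(A)-Q^\circ(A)=\varepsilon=1-\theta^{1/n}$. ∎

**Theorem 3.** *Let $Bel$ be stationary, and let $\mathcal T$ be a family of trees with unbounded out-degrees. Then $Bel_T$ is proper for all $T\in\mathcal T$ iff $Bel$ is locally a priori. In that case $Bel_T$ is proper for every tree $T$.*

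*Proof.* Every star is a subtree of some member of $\mathcal T$, and projections of proper belief functions are proper. So necessity follows from Lemma 2 and Theorem 1.

For sufficiency, build $T$ one leaf at a time and use condition 3 of Theorem 1. It applies because, by Lemma 2, the projection onto each node already present is $Bel^{\downarrow Z}$. ∎

### 5.2 Bounded branching

Fix an integer $\Delta\ge1$. In this subsection all trees have out-degrees at most $\Delta$. We show that the masses of a network can carry out a prescribed multilinear computation along the tree.

Let $V=\mathbb R^k$ with the maximum norm. Fix a rational vector $\mathbf e\in V$ and a rational linear functional $z$ with $z(\mathbf e)=1$. Let $\mathcal M$ be the space of symmetric $\Delta$-linear maps $V^\Delta\to V$, with the operator norm. Put
$$J=\dim\mathcal M-1=k\binom{k+\Delta-1}{\Delta}-1.$$
The *weight* of $\Phi\in\mathcal M$ is $w(\Phi)=z(\Phi(\mathbf e,\dots,\mathbf e))$.

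Suppose that a map $\Phi_v\in\mathcal M$ is attached to each node $v$ of a tree $T$. If $v$ has children $c_1,\dots,c_j$, define its *message* recursively by
$$x_v=\Phi_v(x_{c_1},\dots,x_{c_j},\mathbf e,\dots,\mathbf e).$$
The *value* of the labelled tree is $\langle\Phi_v\rangle_T=z(x_r)$, where $r$ is the root. It is linear in each $\Phi_v$.

For a vector $y$ and a linear functional $\xi$, put
$$\Gamma_{y,\xi}(x_1,\dots,x_\Delta)=\xi(x_1)\cdots\xi(x_\Delta)\,y.$$
Call this map *elementary* if $z(y)=\xi(\mathbf e)=1$. Elementary maps have weight 1. One of them is the *neutral* map $O=\Gamma_{\mathbf e,z}$. For elementary labels, induction from the leaves gives
$$\langle\Gamma_{y_v,\xi_v}\rangle_T=\prod_{(u,v)}\xi_u(y_v).\tag{6}$$

The next lemma arranges arbitrary maps of positive weight as masses whose commonalities are multiples of elementary maps.

**Lemma 3.** *Fix $\delta>0$ and $s\ge2$. There is a frame $\Xi\supseteq\{1,\dots,s\}$ with $s(2J+1)$ elements that has the following property. From rational maps $\Phi_1,\dots,\Phi_s\in\mathcal M$ of positive weight, one can compute a family $\mathcal F$ of non-empty subsets of $\Xi$, containing $\Xi,\{1\},\dots,\{s\}$, and rational maps $\Psi_F\in\mathcal M$ for $F\in\mathcal F$, such that:*

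* *(a) $\Psi_{\{i\}}$ is a positive multiple of $\Phi_i$, and $\Psi_\Xi$ is a positive multiple of $O$;*
* *(b) for $F\ne\{1\},\dots,\{s\}$, the map $\Psi_F$ is a positive multiple of a map within distance $2\delta$ of $O$;*
* *(c) $\sum_{F}\Psi_F=O$;*
* *(d) for each non-empty $C\subseteq\Xi$, the sum $\sum_{F\supseteq C}\Psi_F$ is a positive multiple of an elementary map.*

*Proof.* We first show that the rational elementary maps within distance $\delta$ of $O$ span $\mathcal M$. Let a linear functional $L$ vanish on all of them. The polynomial $(y,\xi)\mapsto L(\Gamma_{y,\xi})$ then vanishes at all rational points near $(\mathbf e,z)$ in the affine space $z(y)=\xi(\mathbf e)=1$. So it vanishes on that whole space. It is homogeneous in $y$ and in $\xi$, so it vanishes whenever $z(y)\xi(\mathbf e)\neq0$, and hence everywhere. By polarization the maps $\Gamma_{y,\xi}$ span $\mathcal M$. Thus $L=0$.

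We may therefore fix, independently of the input, rational elementary maps $\Gamma_1,\dots,\Gamma_J$ within distance $\delta$ of $O$ that form a basis together with $O$. Compute the rational numbers $t_{ij}$ with
$$\Phi_i=t_{i0}\,O+\sum_{j=1}^Jt_{ij}\Gamma_j.$$
Choose a rational $\tau>0$ with $\tau\le|t_{ij}|/2$ whenever $j\ge1$ and $t_{ij}\ne0$.

Let $\Xi$ consist of the elements $i$, $(i,j,1)$ and $(i,j,2)$, for $1\le i\le s$ and $1\le j\le J$. Put
$$B^1_{ij}=\{i,(i,j,1)\},\qquad B^2_{ij}=\{i,(i,j,2)\},\qquad B_{ij}=B^1_{ij}\cup B^2_{ij}.$$
The table gives the family $\mathcal F$ and the maps, before a final rescaling.

| Set $F$ | Included | $\Psi_F$ |
|---|---|---|
| $\Xi$ | always | $\tau O$ |
| $\{i\}$ | always | $\Phi_i$ |
| $B_{ij}$ | if $t_{ij}\neq0$ | $\lvert t_{ij}\rvert\,\Gamma_j-\tau O$ |
| $B^1_{ij}$ and $B^2_{ij}$ | if $t_{ij}>0$ | $t_{ij}(2O-\Gamma_j)$ each |

All these maps have positive weight, and (a) is clear. In the last two rows the map is a positive multiple of $O+c(\Gamma_j-O)$ with $|c|\le2$. This gives (b).

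For either sign of $t_{ij}$, the maps belonging to the pair $(i,j)$ add up to $-t_{ij}\Gamma_j$ plus a multiple of $O$. So the sum of $\Psi_F$ over the sets $F\ne\Xi$ containing $i$ is a multiple of $O$. The multiple is positive because all weights are positive. Each $F\ne\Xi$ contains exactly one of $1,\dots,s$, so the sum of all the maps is also a positive multiple of $O$. Dividing every map by this multiple gives (c).

The family $\mathcal F$ contains $\Xi$ and is closed under non-empty intersections. Hence every non-empty $C$ lies in a least member of $\mathcal F$, and it suffices to check (d) for $C\in\mathcal F$. Before rescaling, the sum in (d) equals

* $\tau O$ for $C=\Xi$;
* $|t_{ij}|\Gamma_j$ for $C=B_{ij}$;
* $2t_{ij}O$ for $C=B^1_{ij}$ or $C=B^2_{ij}$;
* a positive multiple of $O$ for $C=\{i\}$, by the previous paragraph.

This proves (d). ∎

With these maps, define a mass function $M_T$ on the variables of a tree $T$, each with frame $\Xi$, by
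$$M_T\Big(\prod_vF_v\Big)=\langle\Psi_{F_v}\rangle_T\qquad(F_v\in\mathcal F).\tag{7}$$
All other sets get mass 0. Let $m$ be this mass function for the tree with the single arc $Z\to X$.

**Lemma 4.** *Suppose that $m\ge0$. Then $m$ defines a stationary positive normal belief function $Bel$, and $M_T$ is the mass function of $Bel_T$. The projection of $Bel_T$ onto any non-empty set $W$ of nodes is the combination of the networks on the connected components of $W$.*

*Proof.* By (d), write $\sum_{F\supseteq C}\Psi_F=\kappa(C)\,\Gamma_{y_C,\xi_C}$ with $\kappa(C)>0$ and $\Gamma_{y_C,\xi_C}$ elementary. A product $\prod_v F_v$ contains $A$ iff $F_v\supseteq A^{\downarrow v}$ for all $v$. By linearity and (6), the commonality function of $M_T$ is therefore
$$A\longmapsto\prod_v\kappa(A^{\downarrow v})\prod_{(u,v)}\xi_{A^{\downarrow u}}(y_{A^{\downarrow v}}).\tag{8}$$

By (c), projecting $M_T$ onto $W$ amounts to attaching $O$ to each node outside $W$. Such a node applies $z$ to the messages of its children, and sends the product of the results times $\mathbf e$. For its parent it thus acts as an absent child, up to this scalar factor. Hence the value of the tree is the product of the values of the components of $W$.

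In particular, both projections of $m$ give mass $w(\Psi_F)$ to $F$. Their commonality function is $\kappa$, and their total mass is $w(O)=1$. By (a), $m(\Xi\times\Xi)=w(\Psi_\Xi)^2>0$. So $Bel$ is stationary and positive normal.

Formula (8) for a single arc gives
$$\alpha(A)=\kappa(A^{\downarrow X})\,\xi_{A^{\downarrow Z}}(y_{A^{\downarrow X}}).$$
Substituting this into (3) gives (8) for every $T$. Hence $M_T$ is the mass function of $Bel_T$, and the last assertion follows from the second paragraph. ∎

We use the following form of the undecidability of emptiness for probabilistic automata. For a possibly empty word $\omega=i_1\cdots i_n$, write $P_\omega=P_{i_1}\cdots P_{i_n}$.

**Fact** (Rote [12, Theorem 1(a)]). *Given four rational row-stochastic $7\times7$ matrices $P_1,\dots,P_4$, a rational probability row vector $\pi$ and a column vector $f\in\{0,1\}^7$, it is undecidable whether some word $\omega$ satisfies $\pi P_\omega f>1/7$.*

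Such a word is called *accepted*. The empty word can be tested directly, so the problem remains undecidable for instances with $\pi f\le1/7$.

**Theorem 4.** *Let $\Delta\ge1$, and let $\Xi$ be a frame with $108\binom{\Delta+8}{8}-6$ elements. Let $\mathcal T$ be any infinite family of trees with out-degrees at most $\Delta$. No algorithm decides, given a stationary, proper, positive normal belief function $Bel$ on $\Xi\times\Xi$ with rational masses, whether $Bel_T$ is proper for all $T\in\mathcal T$.*

*Proof.* Take an automaton as in the Fact, with $\pi f\le1/7$.

*Step 1: the construction.* Let $V=\mathbb R^9$. Write its elements as $x=(a,b,g)$ with $a,b\in\mathbb R$ and $g\in\mathbb R^7$. Put $\mathbf e=(1,1,0)$ and $z(x)=(a+b)/2$. For arguments $x_h=(a_h,b_h,g_h)$, $1\le h\le\Delta$, define
$$\begin{aligned}
\Phi_i(x_1,\dots,x_\Delta)&=\sum_h\Big(\prod_{l\ne h}a_l\Big)\,(0,\,b_h,\,P_ig_h)\qquad(i=1,\dots,4),\\
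\Phi_5(x_1,\dots,x_\Delta)&=z(x_1)\cdots z(x_\Delta)\,(0,1,f),\\
\Phi_6(x_1,\dots,x_\Delta)&=\sum_h\Big(\prod_{l\ne h}a_l\Big)\Big(\frac{b_h}7-\pi g_h\Big)\,\mathbf e.
\end{aligned}$$
Informally, $\Phi_5$ starts a computation, $\Phi_1,\dots,\Phi_4$ continue it, and $\Phi_6$ tests its result.

These maps are symmetric and $\Delta$-linear, with weights $\Delta/2$, $1/2$ and $\Delta/7$ respectively. Apply Lemma 3 with $s=6$ and $\delta=2^{-\Delta}/28$. Here $J=9\binom{\Delta+8}{8}-1$, so the frame has the stated size. Let $m$ and $M_T$ be given by (7). The rational mass function $m$ is computable from the automaton.

*Step 2: two convex cones.* Put
$$K_0=\{x:a\ge0,\ \|g\|\le b\},\qquad K=\{x\in K_0:\pi P_\omega g\le b/7\text{ for all words }\omega\}.$$
On $K_0$ we have $\|x\|\le2z(x)$, and in particular $z\ge0$.

The cone $K$ contains the closed ball of radius $1/14$ around $\mathbf e$. Indeed, in that ball $a,b\ge13/14$ and $\pi P_\omega g\le\|g\|\le1/14\le b/7$.

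Let $\Psi$ be within distance $2\delta$ of $O$. Let $x_1,\dots,x_\Delta\in K_0$, and put $\zeta=\prod_hz(x_h)$. Then
$$\|\Psi(x_1,\dots,x_\Delta)-\zeta\mathbf e\|\le2\delta\cdot2^\Delta\zeta=\zeta/14,$$
so $\Psi(x_1,\dots,x_\Delta)\in K$. Together with Lemma 3(b), this gives the first of the following four statements. The others follow from the definitions and from $\|P_ig\|\le\|g\|$.

* (i) For $F\neq\{1\},\dots,\{6\}$, the map $\Psi_F$ sends $K_0^\Delta$ into $K$.
* (ii) The maps $\Phi_1,\dots,\Phi_4$ send $K_0^\Delta$ into $K_0$ and $K^\Delta$ into $K$.
* (iii) The map $\Phi_5$ sends $K_0^\Delta$ into $K_0$. If no word is accepted, it sends $K_0^\Delta$ into $K$.
* (iv) The map $\Phi_6$ sends $K^\Delta$ into $K$.

*Step 3: $m$ is always proper.* We have
$$m(F\times G)=z(\Psi_F(x,\mathbf e,\dots,\mathbf e)),\qquad x=\Psi_G(\mathbf e,\dots,\mathbf e).$$
Since $\mathbf e\in K$, we always have $x\in K_0$, and $x\in K$ if $G\ne\{5\}$. So (i)–(iv) give $m(F\times G)\ge0$, except possibly for $F=\{6\}$ and $G=\{5\}$. In that case the mass is a positive multiple of $1/7-\pi f$, which is non-negative.

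By Lemma 4, $m$ defines a belief function $Bel$ of the required kind, and $Bel_T$ has the masses (7).

*Step 4: if no word is accepted, all networks are proper.* In this case every $\Psi_F$ sends $K^\Delta$ into $K$. By induction from the leaves, every message in every labelled tree lies in $K$. So all the values (7) are non-negative.

*Step 5: if a word is accepted, some network is improper.* Let $\omega=i_1\cdots i_n$ be accepted. Label the chain with $n+2$ nodes, from the root down, by
$$\{6\},\{i_1\},\dots,\{i_n\},\{5\}.$$
Up to positive factors, the messages from the leaf upwards are
$$(0,1,f),\quad(0,1,P_{i_n}f),\quad\dots,\quad(0,1,P_\omega f),\quad(1/7-\pi P_\omega f)\,\mathbf e.$$
To see this, note that each message passed to a parent has $a=0$. So in the sums defining $\Phi_1,\dots,\Phi_4$ and $\Phi_6$, only the term of the actual child survives. Hence the singleton $\{(6,i_1,\dots,i_n,5)\}$ has negative mass.

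An infinite family of trees with bounded out-degrees contains trees of arbitrarily large depth. So this chain is a subtree of some $T\in\mathcal T$. By Lemma 2, $Bel_T$ has an improper projection, and so it is itself improper.

Thus $Bel_T$ is proper for all $T\in\mathcal T$ iff no word is accepted. ∎

**Corollary.** *Fix $\Delta$, and consider the inputs $Bel$ of Theorem 4 with their networks on all trees of out-degrees at most $\Delta$.*

1. *The set of inputs for which all these networks are proper is not recursively enumerable.*
2. *There is no computable function $N(Bel)$ such that, whenever all projections of these networks onto at most $N(Bel)$ variables are proper, the networks themselves are proper.*

*Proof.* The inputs with an improper network can be enumerated by trying all trees. If the remaining inputs could be enumerated too, the problem would be decidable. This proves the first claim.

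For the second, consider the belief functions constructed in Theorem 4. By Lemma 4, all projections onto at most $N$ variables are proper iff the finitely many networks with at most $N$ nodes are proper. That can be checked, so a computable $N(Bel)$ would decide whether a word is accepted. ∎

## 6 Discussion

Cano et al. [3] require by definition that a conditional be proper and have a vacuous marginal. When the whole frame of the conditioning variable is focal, Theorem 1 derives both requirements from the demand that an observation can be repeated arbitrarily often. In that case the anticonditional is unique, so a single negative mass in it forces some star to be improper. The star example of [10] is thus an instance of a general rule.

For belief functions that are only diverse, the wider notion of [9] does give more. The anticonditional in Example 1 can be used on every star, although no a priori conditional exists. Condition 3 of Theorem 1 also concerns the composition operator of Jiroušek and Shenoy [7]. It identifies the belief functions that can be composed, along $Z$, onto every compatible proper belief function with a proper result.

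Some of our ingredients come from other fields. Definition 2 is the compatibility, or no-signalling, condition for marginals [17, 1], with the focal sets of $m_Z$ as contexts. The idea that unlimited repetition forces a classical model is familiar from de Finetti's theorem and from work on shareable correlations [11]. Here it forces only the local condition, as Example 1 shows. Invariant cones are a standard tool for processes defined by matrix products [5].

Undecidability of non-negativity is known for weighted automata [4] and for matrix product operators [8]. In those models the matrices act on a hidden state and may have entries of any sign. A network of anticonditionals has no hidden variables, its factors in (3) are non-negative, and it is determined by one proper belief function on an arc. Lemma 3 shows that the passage from commonalities to masses supplies all the signs that are needed. The cones of Theorem 4 then keep the auxiliary focal sets and the side branches from creating negative masses of their own.

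The Corollary strengthens the remark in [9] about inspecting a bounded number of variables. The bound cannot be rescued by letting it depend computably on the belief function. Likewise, any sufficient condition for properness of all chains that can be verified by a finite computation must miss some cases.

Our results have limits. They concern rooted trees, in which each variable has at most one parent. The frame in Theorem 4 is large, with 966 elements for chains, and we have not tried to minimize it. Example 2 settles one family of chains on two-element frames, but we do not know whether the problem is decidable for all belief functions on such frames.

## 7 Conclusions

1. An anticonditional of a proper belief function gives a proper network on every star iff the belief function is locally a priori. This can be checked in polynomial time from the list of focal sets and their rational masses.
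2. If the whole frame of the conditioning variable has mass $\theta>0$, this condition is equivalent to the existence of an a priori conditional. Properness with $n$ leaves then puts the commonality function within $1-\theta^{1/n}$ of one that has such a conditional.
3. For stationary belief functions, the same condition characterizes properness on every family of rooted trees with unbounded out-degrees.
4. For every infinite family of rooted trees with bounded out-degrees, properness of all the networks is undecidable. This holds for stationary positive normal valuations with rational masses, on a fixed frame depending only on the bound.

## References

[1] S. Abramsky, A. Brandenburger: The sheaf-theoretic structure of non-locality and contextuality, *New Journal of Physics* 13, 113036, 2011.

[2] B. Ben Yaghlane, Ph. Smets, K. Mellouli: Belief function independence: II. The conditional case, *International Journal of Approximate Reasoning* 31, 31–75, 2002.

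[3] J. Cano, M. Delgado, S. Moral: An axiomatic framework for propagating uncertainty in directed acyclic networks, *International Journal of Approximate Reasoning* 8, 253–280, 1993.

[4] F. Denis, Y. Esposito: Learning classes of probabilistic automata, *Proceedings of COLT 2004*, 124–139.

[5] A. Heller: On stochastic processes derived from Markov chains, *Annals of Mathematical Statistics* 36, 1286–1291, 1965.

[6] R. Jiroušek, V. Kratochvíl, P. P. Shenoy: On conditional belief functions in the Dempster-Shafer theory, *Proceedings of BELIEF 2022*.

[7] R. Jiroušek, P. P. Shenoy: Compositional models in valuation-based systems, *Proceedings of BELIEF 2012*.

[8] M. Kliesch, D. Gross, J. Eisert: Matrix-product operators and states: NP-hardness and undecidability, *Physical Review Letters* 113, 160503, 2014.

[9] M. A. Kłopotek: On (anti)conditional independence in Dempster-Shafer theory, arXiv:1707.04277.

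[10] M. A. Kłopotek: Non-destructive sample generation from conditional belief functions, arXiv:2005.11963.

[11] Ll. Masanes, A. Acín, N. Gisin: General properties of nonsignaling theories, *Physical Review A* 73, 012112, 2006.

[12] G. Rote: Probabilistic finite automaton emptiness is undecidable for a fixed automaton, arXiv:2412.05198.

[13] A. D. Scott, A. D. Sokal: The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, *Journal of Statistical Physics* 118, 1151–1261, 2005.

[14] J. B. Shearer: On a problem of Spencer, *Combinatorica* 5, 241–245, 1985.

[15] P. P. Shenoy: Conditional independence in valuation-based systems, *International Journal of Approximate Reasoning* 10, 203–234, 1994.

[16] P. P. Shenoy, G. Shafer: Axioms for probability and belief-function propagation, *Uncertainty in Artificial Intelligence* 4, 169–198, 1990.

[17] N. N. Vorob'ev: Consistent families of measures and their extensions, *Theory of Probability and Its Applications* 7, 147–163, 1962.
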